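# The Popov subgradient extragradient method for equilibrium problems and the flat faces of the feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Popov subgradient extragradient method solves its second subproblem on a half-space, so it evaluates the bi-function outside the feasible set $C$. We ask when it converges if pseudo-monotonicity and the Lipschitz-type condition hold only on $C$. Let $C\subset\mathbb R^d$, $d\ge2$, be compact and convex with non-empty interior. We consider bi-functions that are also upper semicontinuous in the first variable, convex in the second and bounded on bounded sets, and step sizes $\chi_n$ with summable increases. We prove that such a step sequence drives the iterates to the solution set for all these problems if and only if $\chi_n\to0$, $\sum\chi_n^2=\infty$, and the boundary of $C$ contains no triangle. We also give a continuous monotone counterexample in the plane to the convergence theorem of Rehman, Kumam, Kumam and Shutaywi. Within our class, a floor of order $n^{-1/2}$ repairs their step size rule exactly when the boundary contains no triangle.

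**Keywords:** equilibrium problem; subgradient extragradient method; Lipschitz-type condition; non-monotonic step size; faces of convex bodies

**Mathematics Subject Classification:** 47J25, 65K15, 90C33, 52A20

## 1. Introduction

Let $C\subset\mathbb R^d$ be a *convex body*, that is, a compact convex set with non-empty interior. Let $f:C\times\mathbb R^d\to\mathbb R$ satisfy $f(x,x)=0$ on $C$. The equilibrium problem is

$$\text{find }x^*\in C\text{ such that }f(x^*,z)\ge0\quad\forall z\in C,\tag{EP}$$

and $S$ denotes its solution set. We call $f$ *admissible* if:

- **(c1)** $f(x,y)\ge0$ implies $f(y,x)\le0$, for $x,y\in C$;
- **(c2)** there are $c_1,c_2>0$ such that, for $x,y,z\in C$,
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2;$$
- **(c3)** $f(\cdot,z)$ is upper semicontinuous on $C$ for each $z\in C$;
- **(c4)** $f(x,\cdot)$ is convex on $\mathbb R^d$ for each $x$;
- **(c5)** $f$ is bounded on bounded sets.

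Conditions (c1)–(c4) are the hypotheses of Rehman, Kumam, Kumam and Shutaywi [15], and (c2) is due to Mastroeni [13]. Condition (c5) holds whenever $f$ is continuous.

Popov's method [14] was adapted to (EP) by Lyashko and Semenov [11], with two subproblems on $C$ per iteration. Censor, Gibali and Reich [3] proposed replacing $C$ by a supporting half-space in the second subproblem of the extragradient method. The two ideas were combined in [12] for variational inequalities and in [7, 9] for bi-functions. In [15] the resulting scheme, Algorithm 1 below, is run with a non-monotonic rule of the kind used by Liu and Yang [10]:

$$\chi_{n+1}=\min\Big\{\chi_n+\varphi_n,\ \frac{\mu\|v_{n-1}-v_n\|^2+\mu\|u_{n+1}-v_n\|^2}{2\Delta_n}\Big\},\tag{1.1}$$

$$\Delta_n=f(v_{n-1},u_{n+1})-f(v_{n-1},v_n)-f(v_n,u_{n+1}).$$

Here $0<\mu<1/3$, $\varphi_n\ge0$ and $\sum\varphi_n<\infty$. The quotient is omitted when $\Delta_n\le0$.

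The point $u_{n+1}$ need not belong to $C$, yet the proof of [15, Lemma 3.2] applies (c2) with $z=u_{n+1}$. This is harmless when $f(x,z)=\langle F(x),z-x\rangle$ with $F$ Lipschitz on $C$, since the inequality then holds for every $z$. For a general bi-function it is an extra assumption, about values that play no part in (EP). Recent work that relaxes Lipschitz continuity for variational inequalities [4, 6] does not meet this issue. Neither do the golden ratio methods [8, 17], which remain in $C$. This leads to the following question.

*On which feasible sets can a choice of step sizes make the half-space method converge, when the Lipschitz-type condition holds only on the feasible set?*

We answer it for the step sequences that rules such as (1.1) produce. These are the positive sequences with finite *budget*

$$B(\chi)=\chi_1+\sum_{n\ge1}(\chi_{n+1}-\chi_n)_+ .$$

A *triangle* means the convex hull of three non-collinear points. Our results are as follows.

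- If $\partial C$ contains no triangle, every finite-budget sequence with $\chi_n\to0$ and $\sum\chi_n^2=\infty$ gives $\operatorname{dist}(u_n,S)\to0$ for every admissible $f$ (Theorem 3.3). For $d\ge2$ both step conditions are necessary (Corollary 3.5).
- If $\partial C$ contains a triangle, then for each $B$ one admissible $f$ and one starting point defeat all step sequences of budget at most $B$, however they are selected (Theorem 3.4).
- Rule (1.1) can converge to a non-solution even for a continuous monotone bi-function on a square (Example 5.1). Thus Lemma 3.2 and Theorem 3.3 of [15] do not hold as stated. A floor on the steps restores convergence to $S$ on exactly the bodies without boundary triangles (Corollary 4.1).

The convergence proof uses closed occupation measures, a tool applied to subgradient methods by Bolte, Pauwels and Ríos-Zertuche [2]. Their weights are $\chi_n$. We use $\chi_n^2$, because both the extragradient gain and the error from leaving $C$ have that order.

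Section 2 collects preliminary facts and Section 3 proves the main results. Section 4 applies them to rule (1.1), and Section 5 contains the planar example.

## 2. Preliminaries

We write $N_C$ for the normal cone, $\partial_2f$ for the subdifferential in the second variable, and $t_\pm=\max\{\pm t,0\}$. A finite-budget sequence converges and satisfies

$$\chi_n\le B(\chi),\qquad \sum_n|\chi_{n+1}-\chi_n|\le2B(\chi).$$

**Lemma 2.1.** [16, Theorem 27.4] *Let $\Psi:\mathbb R^d\to\mathbb R$ be convex and let $D$ be closed and convex. A point $u\in D$ minimizes $\Psi$ on $D$ if and only if $0\in\partial\Psi(u)+N_D(u)$.*

**Lemma 2.2.** [1, 5] *If $f$ is admissible, then $S$ is non-empty, compact and convex, and $f(x,x^*)\le0$ for all $x\in C$ and $x^*\in S$.*

**Lemma 2.3.** [16, Theorem 7.6 and Corollary 23.7.1] *Let $\Psi:\mathbb R^d\to\mathbb R$ be convex, and suppose $u$ is not a minimizer. If $\langle\xi,z-u\rangle\le0$ whenever $\Psi(z)<\Psi(u)$, then $\xi$ is a non-negative multiple of an element of $\partial\Psi(u)$.*

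**Lemma 2.4.** *Suppose $\partial C$ contains a triangle. After a rigid motion and a dilation, in coordinates $x=(x',x_3,x'')\in\mathbb R^2\times\mathbb R\times\mathbb R^{d-3}$,*

$$\{\|x'\|\le2,\ 0\le x_3\le2,\ x''=0\}\subset C\subset\{x_3\ge0\}.\tag{2.1}$$

*Proof.* Put the origin in the relative interior of the triangle. Then $N_C(0)\neq\{0\}$ is orthogonal to its plane. Let $\nu_0$ be the point of least norm in the convex hull of the unit vectors of $N_C(0)$. It is non-zero because $C$ has an interior point, and $\langle\nu,\nu_0\rangle\ge\|\nu_0\|^2$ for each of these unit vectors $\nu$.

Thus $-\nu_0$ is interior to the polar of $N_C(0)$, which is the closure of $\mathbb R_+C$. Hence $-t\nu_0\in C$ for some $t>0$. Take the third axis along $-\nu_0$. The convex hull of $-t\nu_0$ and the triangle contains a small cylinder, and a dilation gives (2.1). □

## 3. Main results

We first state the iteration of [15] with the step sizes left free.

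**Algorithm 1** (Popov subgradient extragradient method).

**Step 0:** Take $u_1,v_0\in C$ and set $n=1$.

**Step 1:** Compute
$$v_n=\arg\min_{z\in C}\{\chi_nf(v_{n-1},z)+\tfrac12\|z-u_n\|^2\}.$$

**Step 2:** Select $\omega_n\in\partial_2f(v_{n-1},v_n)$ with $\nu_n:=(u_n-v_n)/\chi_n-\omega_n\in N_C(v_n)$. Put
$$H_n=\{z:\langle\nu_n,z-v_n\rangle\le0\}.$$

**Step 3:** Compute
$$u_{n+1}=\arg\min_{z\in H_n}\{\chi_nf(v_n,z)+\tfrac12\|z-u_n\|^2\},$$
increase $n$, and return to Step 1.

**Remark 3.1.** Replacing $f$ by $\lambda f$ has the same effect as multiplying all steps by $\lambda$. Under (1.1), this amounts to multiplying $\chi_1$ and all $\varphi_n$ by $\lambda$. Replacing $(C,f)$ by $(tC,\,t^2f(\cdot/t,\cdot/t))$ dilates the iterates.

In [15], the first step is $\chi_1=\chi_0$, and $u_1$ comes from a preliminary proximal step at a point $u_0\in C$. That step returns $u_1=v_0$ when $u_0\in v_0+\chi_0\partial_2f(v_0,v_0)$.

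By (c4) and (c5), the functions $f(x,\cdot)$, $x\in C$, have a common Lipschitz constant $M$ on the 1-neighbourhood of $C$. Put

$$\zeta_n=\frac{u_n-v_n}{\chi_n},\qquad \xi_n=\frac{u_n-u_{n+1}}{\chi_n},\qquad \alpha_n=\frac{f(v_n,u_{n+1})}{\chi_n}.$$

**Lemma 3.1.** *Let $f$ be admissible. For $n\ge2$, $z\in H_n\supset C$ and $x^*\in S$,*

$$f(v_{n-1},z)\ge f(v_{n-1},v_n)+\langle\zeta_n,z-v_n\rangle,\tag{3.1}$$

$$f(v_n,z)\ge\chi_n\alpha_n+\langle\xi_n,z-u_{n+1}\rangle,\tag{3.2}$$

$$\chi_{n-1}\alpha_{n-1}\ge f(v_{n-1},v_n)+\chi_n\big(\|\zeta_n\|^2-\langle\nu_n,\xi_n\rangle\big),\tag{3.3}$$

$$\|\zeta_n-\xi_n\|\le2M,\qquad \|\zeta_n\|\le M+2M\frac{\chi_{n-1}}{\chi_n},\qquad \alpha_n\ge-2M^2,\tag{3.4}$$

$$\|u_{n+1}-x^*\|^2\le\|u_n-x^*\|^2-\chi_n^2\big(\|\xi_n\|^2+2\alpha_n\big).\tag{3.5}$$

*Moreover, $\alpha_n\le2M^2$ when $2M\chi_n\le1$.*

*Proof.* Inequality (3.1) follows from $\zeta_n=\omega_n+\nu_n$, and (3.2) from Lemma 2.1. Since $u_{n+1}-v_n=\chi_n(\zeta_n-\xi_n)$ and $u_{n+1}\in H_n$, we have $\langle\nu_n,\zeta_n\rangle\le\langle\nu_n,\xi_n\rangle$. The subgradient inequality for $\omega_n$, evaluated at $u_n$, now gives (3.3).

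Take $\omega'\in\partial_2f(v_n,v_n)$. Then $\omega'+\nu_n$ and $\xi_n$ are subgradients of the restriction of $f(v_n,\cdot)$ to $H_n$, at $v_n$ and $u_{n+1}$ respectively. Monotonicity of the subdifferential gives $\|\zeta_n-\xi_n\|\le\|\omega_n-\omega'\|\le2M$. Both bounds on $\alpha_n$ follow. Since $v_n=P_C(u_n-\chi_n\omega_n)$,

$$\|u_n-v_n\|\le M\chi_n+\operatorname{dist}(u_n,C)\le M\chi_n+2M\chi_{n-1}.$$

Finally, (3.2) at $z=x^*$ gives $\langle\xi_n,u_{n+1}-x^*\rangle\ge\chi_n\alpha_n$, which is (3.5). □

The quantity $\|\xi_n\|^2+2\alpha_n$ in (3.5) may be negative. The next lemma gives a condition under which it is positive on average.

**Lemma 3.2.** *Let $f$ be admissible and $\chi_n\to0$. Suppose that $n_j\to\infty$, $v_{n_j}\to x\notin S$, and $\chi_{n_j+k}/\chi_{n_j}\to1$ for every $k\ge-1$. Suppose also that $\xi_{n_j+k}\to\bar\xi_k$ and $\alpha_{n_j+k}\to\bar\alpha_k$ for every $k\ge0$. Then*

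$$\langle\bar\xi_k,z-x\rangle\le f(x,z)\qquad(z\in C,\ k\ge0).\tag{3.6}$$

*If, in addition, some $z_0\in\operatorname{int}C$ satisfies $f(x,z_0)\le0$ and $\langle\bar\xi_k,z_0-x\rangle=0$ for all $k$, then*

$$\liminf_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\big(\|\bar\xi_k\|^2+2\bar\alpha_k\big)>0.\tag{3.7}$$

*Proof.* Inequality (3.6) follows from (3.2) and (c3). Fix $w\in C$ with $f(x,w)<0$, and put $c=-f(x,w)/\|w-x\|$. Then $t_k:=\|\bar\xi_k\|\ge c$.

*Step 1: rescaling.* Write $h_j=\chi_{n_j}$ and $o_j=v_{n_j}$. By (3.4) and the Arzelà–Ascoli theorem, we may pass to a subsequence along which, for every $k\ge0$,

$$\zeta_{n_j+k}\to\bar\zeta_k,\quad \nu_{n_j+k}\to\bar\nu_k,\quad \frac{u_{n_j+k}-o_j}{h_j}\to\bar u_k,\quad \frac{v_{n_j+k}-o_j}{h_j}\to\bar v_k,$$

and $f(v_{n_j+k},o_j+h_jz)/h_j\to F_k(z)$ locally uniformly in $z\in\mathbb R^d$. Each $F_k$ is convex and $M$-Lipschitz. The vectors $\bar\zeta_k,\bar\nu_k,\bar\xi_k$ have norm at most $5M$, and

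$$\bar u_k-\bar v_k=\bar\zeta_k,\qquad \bar u_k-\bar u_{k+1}=\bar\xi_k,\qquad F_k(\bar u_{k+1})=\bar\alpha_k.$$

Call $z$ *feasible* if $z=\lim(z_j-o_j)/h_j$ with $z_j\in C$. Every $\bar v_k$ is feasible. For any $z$, the point $z+T(z_0-x)$ is feasible for all large $T$, because $z_0\in\operatorname{int}C$ and

$$o_j+h_j\big(z+T(z_0-x)\big)=(1-h_jT)o_j+h_jT\big(z_0+o_j-x+z/T\big).$$

We need three properties of the $F_k$. First, apply convexity between $o_j+h_jz$ and $y\in C$, with weight $h_jT$ on $y$. Using (c3), we obtain

$$F_k(z+T(y-x))\le F_k(z)+Tf(x,y)\qquad(z\in\mathbb R^d,\ y\in C,\ T\ge0).\tag{3.8}$$

Second, the quadratic terms in (c2) vanish under the rescaling, so

$$F_k(z)\le F_k(\bar v_l)+F_l(z)\qquad(z\text{ feasible}).\tag{3.9}$$

Third, for feasible $y,z$ and all $k,l$,

$$F_k(z)>F_k(y)\ \Longrightarrow\ F_l(z)\ge F_l(y).\tag{3.10}$$

To see this, let $y_j,z_j\in C$ represent $y,z$. The premise and (c2) give $f(y_j,z_j)>0$ for large $j$, so $f(z_j,y_j)\le0$ by (c1). Another use of (c2) gives $f(v_{n_j+l},y_j)\le f(v_{n_j+l},z_j)+O(h_j^2)$.

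*Step 2: consecutive directions become parallel.* By (3.8), $F_0(z+T(z_0-x))$ is non-increasing in $T$. By (3.2) and the orthogonality hypothesis, it is at least $\bar\alpha_0+\langle\bar\xi_0,z-\bar u_1\rangle$ for large $T$. Its limit $\Psi(z)$ is therefore a finite convex function. It inherits from (3.8) the inequality $\Psi(z+w-x)\le\Psi(z)+f(x,w)$. Hence all its subgradients have norm at least $c$.

We claim that $\Psi(z)<\Psi(\bar u_{k+1})$ implies $\langle\bar\xi_k,z-\bar u_{k+1}\rangle\le0$. Otherwise, translate $z$ and $\bar u_{k+1}$ by $T(z_0-x)$ with $T$ large. This gives feasible points $Z,Y$ with $F_0(Z)<F_0(Y)$. But (3.2) and (3.8) give

$$F_k(Z)\ge\bar\alpha_k+\langle\bar\xi_k,z-\bar u_{k+1}\rangle>\bar\alpha_k\ge F_k(Y),$$

contrary to (3.10).

By Lemma 2.3, $\bar\xi_k$ is a positive multiple of some $\eta_k\in\partial\Psi(\bar u_{k+1})$. Monotonicity of $\partial\Psi$ yields $\langle\eta_{k-1}-\eta_k,\eta_k\rangle\ge0$, so

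$$\|\eta_{k-1}-\eta_k\|^2\le\|\eta_{k-1}\|^2-\|\eta_k\|^2.$$

Since $\|\eta_k\|\ge c$, the unit vectors $e_k=\bar\xi_k/t_k$ satisfy $e_k-e_{k-1}\to0$.

*Step 3: the normal term.* Fix $m\geq1$. We have $\langle\bar\nu_k,\bar v_{k-m}-\bar v_k\rangle\le0$. By Step 2, as $k\to\infty$,

$$\bar v_{k-m}-\bar v_k=\Big(\sum_{i=k-m}^{k-1}t_i\Big)e_k+\bar\zeta_k-\bar\zeta_{k-m}+o(1).$$

Thus $\limsup_k\langle\bar\nu_k,e_k\rangle\le50M^2/(mc)$. Letting $m\to\infty$ gives $\limsup_k\langle\bar\nu_k,\bar\xi_k\rangle\le0$. With $\sigma=\inf_{l\ge1}\|\bar\zeta_l\|$, inequality (3.3) now yields

$$\bar\alpha_{k-1}\ge F_{k-1}(\bar v_k)+\sigma^2-o(1).\tag{3.11}$$

*Step 4: averaging.* Fix $l\ge1$. Repeated use of (3.9), followed by (3.1), gives

$$\sum_{k=l+1}^NF_{k-1}(\bar v_k)\ge F_{l-1}(\bar v_N)-F_{l-1}(\bar v_l)\ge\langle\bar\zeta_l,\bar v_N-\bar v_l\rangle\ge-\|\bar\zeta_l\|\sum_{k<N}t_k-50M^2.$$

We may take $\|\bar\zeta_l\|$ arbitrarily close to $\sigma$. Together with (3.11), this bounds the left side of (3.7) from below by

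$$\liminf_N\frac1N\sum_{k<N}(t_k^2-2\sigma t_k+2\sigma^2).$$

Each summand equals $\frac12t_k^2+\frac12(t_k-2\sigma)^2\ge\frac12c^2$. □

**Theorem 3.3.** *Let $C$ be a convex body whose boundary contains no triangle, and let $f$ be admissible. If $B(\chi)<\infty$, $\chi_n\to0$ and $\sum\chi_n^2=\infty$, then every run of Algorithm 1 satisfies $\operatorname{dist}(u_n,S)\to0$ and $\|u_n-v_n\|\to0$.*

*Proof.* The second assertion follows from (3.4). Put $V_n=\operatorname{dist}(u_n,S)^2$ and suppose that $\rho:=\limsup V_n>0$. By (3.4) and (3.5),

$$V_{n+1}\le V_n-\chi_n^2(\|\xi_n\|^2+2\alpha_n)\le V_n+4M^2\chi_n^2.\tag{3.12}$$

*Step 1: intervals with no average progress.* Choose $N_j>j$ such that $V_n\le\rho+j^{-2}$ for $n\ge N_j$ and

$$\sum_{n\ge N_j-1}|\chi_{n+1}-\chi_n|\le j^{-2}.$$

In particular, $\chi_n\le j^{-2}$ for $n\ge N_j-1$. Since $\sum\chi_n^2=\infty$, there is an integer interval $I_j=[l_j,m_j)$ with

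$$l_j\ge N_j,\qquad V_{m_j}\ge\rho-j^{-2},\qquad W_j:=\sum_{n\in I_j}\chi_n^2\in[1/j,2/j].$$

By (3.12), $V_n\to\rho$ uniformly on $I_j$, and

$$\sum_{n\in I_j}\chi_n^2(\|\xi_n\|^2+2\alpha_n)\le2j^{-2}=o(W_j).\tag{3.13}$$

*Step 2: a limiting measure.* Choose $n\in I_j$ with probability $\chi_n^2/W_j$. Let $\mathbb P_j$ be the law, in the product topology, of

$$\Big(v_n,\ \big(\xi_{n+k},\alpha_{n+k},\chi_{n+k-1}/\chi_{n+k}\big)_{k\ge0}\Big).$$

For fixed $k\ge-1$ we have $\sum_{I_j}\chi_n|\chi_{n+k}-\chi_n|\le|k|j^{-4}$. So every ratio coordinate tends to 1 in probability, and Lemma 3.1 shows that the laws are tight. Pass to a weak limit $\mathbb P$, with expectation $\mathbb E$ and coordinates $x,\bar\xi_k,\bar\alpha_k$.

Each point in the support of $\mathbb P$ is a limit of the displayed data along indices $n_j\in I_j$. It therefore satisfies $\operatorname{dist}(x,S)^2=\rho$ and the hypotheses leading to (3.6).

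Shifting the index by a fixed $k$ changes the weights by $o(W_j)$ in total, and $v_{n+k}-v_n\to0$. Hence the law of $(x,\bar\xi_k,\bar\alpha_k)$ does not depend on $k$. Since $\alpha_n\ge-2M^2$, (3.13) gives

$$\mathbb E\big(\|\bar\xi_k\|^2+2\bar\alpha_k\big)\le0\qquad(k\ge0).\tag{3.14}$$

It also bounds the second moment of $\xi_n$ under $\mathbb P_j$, uniformly in $j$.

For $\psi\in C^1(\mathbb R^d)$, summation by parts gives

$$\sum_{n\in I_j}\chi_n\big(\psi(u_n)-\psi(u_{n+1})\big)=O(j^{-2})=o(W_j).$$

Each summand equals $\chi_n^2\langle\nabla\psi(v_n),\xi_n\rangle+o(\chi_n^2\|\xi_n\|)$. The second moment bound allows us to pass to the limit, so $\mathbb E\langle\nabla\psi(x),\bar\xi_k\rangle=0$ for every $k$. The convex combination $\xi=\sum_{k\ge0}2^{-k-1}\bar\xi_k$ thus satisfies

$$\mathbb E\langle\nabla\psi(x),\xi\rangle=0,\qquad \|\xi\|\le5M,\qquad \langle\xi,z-x\rangle\le f(x,z)\quad(z\in C).\tag{3.15}$$

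Consider the random convex set

$$D=\{z\in C:\ f(x,z)\le0,\ \langle\xi,z-x\rangle=0\},$$

which contains $x$. If $z\in D$, the numbers $\langle\bar\xi_k,z-x\rangle$ are non-positive by (3.6) and have weighted sum zero. So they all vanish. We shall prove that $D$ meets $\operatorname{int}C$ almost surely.

*Step 3: solutions and atoms.* Fix $x^*\in S$. Then $\langle\xi,x-x^*\rangle\ge0$, and (3.15) with $\psi=\|\cdot-x^*\|^2$ shows that its mean is zero. Hence $x^*\in D$ almost surely.

The law $\pi$ of $x$ has no atoms. Indeed, given $x_0\in C\setminus S$, take $w\in C$ with $f(x_0,w)<0$. Take a compactly supported $C^1$ function $\psi_0$ with $\nabla\psi_0(0)=w-x_0$. Apply (3.15) to $\varepsilon\psi_0((\cdot-x_0)/\varepsilon)$ and let $\varepsilon\to0$. By dominated convergence,

$$0=\mathbb E\big[\mathbf 1_{\{x=x_0\}}\langle\xi,w-x_0\rangle\big]\le f(x_0,w)\,\pi(\{x_0\}),$$

so $\pi(\{x_0\})=0$.

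*Step 4: farthest points.* Let $\Omega$ be the support of $\pi$, and let $\Omega(z)$ be the set of points of $\Omega$ farthest from $z$. We claim that

$$f(z,y)\le0\qquad(z\in C,\ y\in\Omega(z)).\tag{3.16}$$

By (c1), it suffices to exclude $f(y,z)<0$. Suppose this holds, and put $z_\varepsilon=z+\varepsilon(z-y)$ with $\varepsilon>0$. Then $y$ is the unique point of $\Omega$ farthest from $z_\varepsilon$. For small $\varepsilon$ and all $x$ near $y$, (3.15) and (c3) give

$$\langle\xi,x-z_\varepsilon\rangle\ge-f(x,z)-5M\varepsilon\|z-y\|>0.$$

Take $\psi=(\|\cdot-z_\varepsilon\|^2-\|y-z_\varepsilon\|^2+\delta)_+^2$. For small $\delta>0$ it vanishes on $\Omega$ outside that neighbourhood of $y$, and it is positive near $y$. Then $\mathbb E\langle\nabla\psi(x),\xi\rangle>0$, contrary to (3.15). This proves (3.16).

Now apply (3.15) to

$$\psi_m(x)=\frac1{2m}\log\int e^{m\|x-y\|^2}\,d\pi(y).$$

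The gradient $\nabla\psi_m(x)$ is an average of $x-y$ under probability measures that concentrate on $\Omega(x)$ as $m\to\infty$. By (3.15) and (3.16),

$$\liminf_m\langle\nabla\psi_m(x),\xi\rangle\ge\min_{y\in\Omega(x)}\langle\xi,x-y\rangle\ge0.$$

The variables $\langle\nabla\psi_m(x),\xi\rangle$ are uniformly bounded and have mean zero. By Fatou's lemma the minimum is zero almost surely. Thus $D$ contains a point of $\Omega(x)$ almost surely.

*Step 5: the boundary hypothesis.* On the event $D\subset\partial C$, the convex set $D$ lies on a line, because $\partial C$ contains no triangle. We show that, up to a null set, this event leaves at most two possibilities for $x$.

If $S$ has two distinct points, fix them. By Step 3, $x$ lies on the line through them. On that line the convex function $\operatorname{dist}(\cdot,S)^2$ has a zero, so it takes the value $\rho$ at most twice.

If $S=\{x^*\}$, then $\Omega$ lies on a sphere centred at $x^*$, and it has more than one point. The point $y\in D\cap\Omega(x)$ differs from $x$ and is collinear with $x$ and $x^*$. Hence $y=2x^*-x$. Also $x^*\in D\subset\partial C$. Fix a supporting hyperplane at $x^*$. It contains $[x,y]$, and its intersection with $C$ lies on a line. That line meets the sphere in two points.

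Since $\pi$ has no atoms, $D$ meets $\operatorname{int}C$ almost surely. Lemma 3.2 then shows that (3.7) holds almost surely. By Fatou's lemma, this contradicts (3.14). □

We turn to the converse. Condition (c2) does not detect a steep change of $f(x,\cdot)$ confined to a boundary layer of quadratic thickness. Such a layer can lift $v_n$ slightly into the interior, and then $H_n$ becomes the whole space.

**Theorem 3.4.** *Let $C$ be a convex body whose boundary contains a triangle, and let $B>0$. There are an admissible $f$, a point $u_1=v_0\in C$ and $c>0$ with the following property. For every step sequence with $B(\chi)\le B$ and every permitted selection of the $\omega_n$,*

$$\operatorname{dist}(u_n,S)\ge c\qquad(n\ge1).$$

*Proof.* By Lemma 2.4 and Remark 3.1, we may assume (2.1), and we may take $B=\varepsilon$ as small as we wish.

*Step 1: the bi-function.* Let $R\ge2$ bound $\|x'\|$ on $C$, and let $J$ be the rotation of $\mathbb R^2$ by a right angle. Put

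$$\kappa=\frac1{2R^2},\qquad \beta=\frac1{2R^4},\qquad A=\frac{10^4}{\beta},\qquad K=\sqrt{72A},$$

$$s(x,z)=\langle Jx',z'\rangle,\qquad w(x)=\beta(1-\|x'\|^2)x',\qquad \delta(x)=A\sqrt{2K(x_3)_+/\kappa}.$$

On $C\times C$ we have $\kappa|s|\le\frac12$ and $|\langle w(x),z'\rangle|\le\frac12$. Define

$$G(x,z)=\begin{cases}\kappa\,s(x,z)_-^2,&x_3\le0,\\ -\delta(x)\big(1+\langle w(x),z'\rangle\big),&x_3>0,\end{cases}$$

$$f(x,z)=s(x,z)-Kx_3+\max\{Kz_3,\ G(x,z)-Kz_3\}.$$

Conditions (c4) and (c5) are clear. Condition (c3) holds because $G$ can only jump upwards as $x_3$ reaches 0.

Let $g(x,z)=s(x,z)+K(z_3-x_3)=-g(z,x)$. On $C\times C$,

$$0\le f-g\le\kappa s_-^2\le\tfrac12\|x-z\|^2.$$

Since $g$ satisfies (c2) with constants $\frac12$, $f$ satisfies it with constants $\frac32$. Where $f\ne g$ we have $x_3=0$, $s<0$, and $g<f=s+\kappa s^2-Kz_3<0$. So $f$ and $g$ have the same sign on $C\times C$, which gives (c1).

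Testing a solution $x$ against $z=0$ gives $x_3=0$. Testing it against $(-tJx',0,0)$ with small $t>0$ then gives $x'=0$.

*Step 2: the iteration.* Start at $u_1=v_0=(1,0,\dots,0)$. Write

$$u_n=(a_n,p_n,0),\qquad v_n=(b_n,q_n,0),\qquad r_n=\|a_n\|^2,\qquad \delta_n=\delta(v_n).$$

It suffices to prove that $|r_n-1|\le\frac12$ for all $n$. Suppose $N$ is the first index where this fails, and consider $n<N$. Constants in $O(\cdot)$ depend only on $R$.

We compute $v_n$ by minimizing over $\{z_3\ge0\}$. The bounds (3.18) below show that the minimizer has $\|b_n\|<2$ and $q_n<2$. By (2.1), it is therefore the minimizer over $C$. The normal $\nu_n$ has no $x''$-component, so it is a non-positive multiple of the third unit vector. Hence $H_n$ is $\mathbb R^d$ or $\{z_3\ge0\}$, and $H_n=\mathbb R^d$ if $q_n>0$.

Subgradients of $f(x,\cdot)$ have the form

$$\big(Jx'+\theta\nabla_{z'}G,\ K(1-2\theta),\ 0\big),\qquad0\le\theta\le1.$$

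Their planar part is $(1-2\theta\kappa s_-)Jx'$ if $x_3=0$, and $Jx'-\theta\delta(x)w(x)$ if $x_3>0$. Let $\Pi_n$ be the projection onto $[p_n-K\chi_n,\,p_n+K\chi_n]$. Minimization in the third coordinate gives

$$q_n=\Big[\Pi_n\Big(\frac{G(v_{n-1},v_n)}{2K}\Big)\Big]_+,\qquad p_{n+1}=\Pi_n\Big(\frac{G(v_n,u_{n+1})}{2K}\Big),\tag{3.17}$$

where the last expression is replaced by its positive part if $H_n\ne\mathbb R^d$.

We claim that

$$\|b_n-a_n\|\le2\chi_n,\qquad \|a_{n+1}-a_n\|\le2\chi_n,\qquad q_n,\ p_{n+1}\le72\kappa\varepsilon^2/K.\tag{3.18}$$

Argue by induction, and consider either subproblem, with first argument $x\in\{v_{n-1},v_n\}$. The earlier bounds give $\|a_n-x'\|\le4\varepsilon$ and $\delta(x)\le12A\varepsilon$. If $x_3=0$, the minimizer satisfies

$$s=\langle Jx',a_n-x'\rangle-\chi_n(1-2\theta\kappa s_-)\|x'\|^2,$$

so $s_-=O(\varepsilon)$. In all cases the planar part of the subgradient is $Jx'+O(\varepsilon)$, which has norm less than 2. This proves the first two bounds. They imply

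$$|s(v_{n-1},v_n)|\le4\chi_n+8\chi_{n-1},\qquad |s(v_n,u_{n+1})|\le8\chi_n,\tag{3.19}$$

where the term $\chi_{n-1}$ is absent for $n=1$. The remaining bounds in (3.18) follow from (3.17).

Let $\theta_n$ be the value of $\theta$ in the computation of $u_{n+1}$. Since $Jb_n\perp b_n$, (3.18) gives

$$r_{n+1}-r_n=2\beta\chi_n\theta_n\delta_n\|b_n\|^2(1-\|b_n\|^2)+E_n,\qquad|E_n|\le12\chi_n^2.\tag{3.20}$$

*Step 3: exceptional blocks.* Call $n$ *high* if $p_n>K\chi_n$. For small $\varepsilon$, (3.17) and (3.19) give $p_{n+1}/K\le\max\{\chi_n/2,\ p_n/K-\chi_n\}$. Hence $Q_n=(p_n/K-\chi_n/2)_+$ satisfies $Q_1=0$ and

$$Q_{n+1}\le(Q_n-\chi_n)_++\tfrac12|\chi_{n+1}-\chi_n|.$$

At a high index $Q_n>\chi_n/2$. Summation therefore gives $\sum_{n\text{ high}}\chi_n\le2\varepsilon$.

Split the indices into consecutive blocks of four, and let $h$ denote the largest step in a block. Call the block *good* if it has no high index and all its steps are at least $h/2$. In any other block, $h$ is at most twice the variation of the steps there, or at most twice the step at a high index. Thus the sum of $h$ over the blocks that are not good is at most $8\varepsilon$.

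*Step 4: good blocks.* Let $\{m,\dots,m+3\}$ be good. At its indices $\Pi_n(t)\le t_+$. By (3.17) and (3.19), for $m+1\le n\le m+3$,

$$\delta_n\le12Ah,\qquad p_{n+1}\le32\kappa h^2/K.$$

If $p_{n+1}<0$, then $H_n=\mathbb R^d$. In that case $p_n+K\chi_n\ge q_n\ge0$, so $\Pi_n(t)\ge\min\{t,0\}$. Consequently $p_{n+1}\ge-3\delta_n/(4K)\ge-Kh/8$. For small $\varepsilon$ we obtain

$$|p_n|\le Kh/8\qquad(m+2\le n\le m+4).\tag{3.21}$$

If $q_{m+1}>0$, then $G(v_{m+1},v_{m+2})\le0$ and hence $q_{m+2}=0$. So $q_{n-1}=0$ for some $n\in\{m+2,m+3\}$. For this $n$, the estimate of the planar subgradients in Step 2 gives

$$b_n-b_{n-1}=-\chi_nJb_{n-1}-\chi_{n-1}J(b_{n-1}-b_{n-2})+O(\varepsilon h)=-\chi_nJb_{n-1}+O(\varepsilon h).$$

Hence $s:=s(v_{n-1},v_n)\le-\chi_n/3$. By (3.17), (3.19) and (3.21), $q_n=\kappa s^2/(2K)>0$. It follows that $\delta_n\ge A\chi_n/3$ and $H_n=\mathbb R^d$. The latter gives

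$$|1-2\theta_n|=\frac{|p_n-p_{n+1}|}{K\chi_n}\le\frac12.$$

Every good block thus contains an index with

$$\chi_n\theta_n\delta_n\ge Ah^2/48.\tag{3.22}$$

*Step 5: conclusion.* Let $N_0<N$ be the last index with $|r_{N_0}-1|\le\frac14$. For $N_0<n<N$, the numbers $r_n-1$ and $\|b_n\|^2-1$ have one common sign, and $\|b_n\|^2\,|1-\|b_n\|^2|\ge\frac18$. So the first term in (3.20) is always directed towards 1.

By (3.22), over a good block in this range that term contributes at least $\beta Ah^2/192>48h^2$. This exceeds the four errors $E_n$. The other blocks, together with at most two incomplete ones, contribute errors totalling $O(\varepsilon^2)$. Therefore $|r_N-1|\le\frac14+O(\varepsilon)$, a contradiction. □

**Corollary 3.5.** *Let $C\subset\mathbb R^d$, $d\ge2$, be a convex body and let $B(\chi)<\infty$. The following are equivalent.*

(i) *For every admissible $f$, every run of Algorithm 1 satisfies $\operatorname{dist}(u_n,S)\to0$.*

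(ii) *$\chi_n\to0$, $\sum\chi_n^2=\infty$, and $\partial C$ contains no triangle.*

*Proof.* By Theorems 3.3 and 3.4, only the necessity of the two step conditions remains.

Suppose $\sum\chi_n^2<\infty$. Arrange that $C$ contains the ball of radius 2 about 0, and take $f(x,z)=\lambda\langle Jx',z'\rangle$. Every solution has $x'=0$. Start at $u_1=v_0=(1,0,\dots,0)$ and put $r_n=\|u_n'\|^2$. For small $\lambda$, and while $|r_n-1|\le\frac12$, the constraints are inactive and both updates have length at most $2\lambda\chi_n$. As in (3.20), $|r_{n+1}-r_n|\le12\lambda^2\chi_n^2$. If $\lambda$ is small enough, $r_n$ therefore never leaves $[\frac12,\frac32]$.

Suppose $\chi_n\not\to0$, so that $\inf\chi_n>0$. Arrange that $[-e,e]$ is a diameter of $C$, with $\|e\|=1$. Then $C$ lies in the slab $|\langle e,z\rangle|\le1$. Take $f(x,z)=\lambda\langle x,z-x\rangle$ with $\lambda\inf\chi_n>2$, so that $S=\{0\}$, and start at $u_1=v_0=e$. If $v_{n-1}=\pm e$ and $u_n=tv_{n-1}$ with $t\le1$, then

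$$v_n=-v_{n-1},\qquad u_{n+1}=\min\{1,-t-\lambda\chi_n\}\,v_n.$$

By induction, $\|u_{n+1}-u_n\|>2$ for all $n$. □

## 4. Applications

Theorem 3.3 concerns individual runs, so it also covers adaptively chosen steps. Fix $\gamma>0$. Let $\hat\chi_n$ follow the recursion (1.1), with the quotient evaluated at the actual iterates, and run Algorithm 1 with

$$\chi_n=\max\{\hat\chi_n,\ \gamma/\sqrt n\}.\tag{4.1}$$

This needs no extra subproblem and no knowledge of $c_1$ or $c_2$.

**Corollary 4.1.** *Let $C$ be a convex body. Fix $\hat\chi_1,\gamma>0$, $\mu\in(0,\frac13)$ and a summable non-negative sequence $\varphi_n$. Rule (4.1) gives $\operatorname{dist}(u_n,S)\to0$ for every admissible $f$ and every run if and only if $\partial C$ contains no triangle.*

*Proof.* We have $B(\chi)\le\max\{\hat\chi_1,\gamma\}+\sum\varphi_n$, so necessity follows from Theorem 3.4.

For sufficiency, note that $\hat\chi_n$ converges. If its limit is zero, Theorem 3.3 applies. Otherwise $\chi_n=\hat\chi_n$ for large $n$, and the argument of [15] applies as follows. By (3.1) at $z=u_{n+1}$ and (3.5),

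$$\|u_{n+1}-x^*\|^2\le\|u_n-x^*\|^2-\|u_n-v_n\|^2-\|u_{n+1}-v_n\|^2+2\chi_n\Delta_n.$$

Fix $\mu'\in(\mu,\frac13)$. For large $n$,

$$2\chi_n\Delta_n\le\mu'\big(2\|u_n-v_{n-1}\|^2+2\|u_n-v_n\|^2+\|u_{n+1}-v_n\|^2\big).$$

Hence $\|u_n-x^*\|^2+2\mu'\|u_n-v_{n-1}\|^2$ decreases at each such step by at least

$$(1-3\mu')\big(\|u_n-v_n\|^2+\|u_{n+1}-v_n\|^2\big).$$

So both differences tend to zero, and therefore $\xi_n\to0$ and $\alpha_n\to0$. By (3.2) and (c3), every cluster point of the bounded sequence $u_n$ lies in $S$. □

**Remark 4.1.** The positive case includes all strictly convex bodies, all planar bodies, and the double circular cone in $\mathbb R^3$. The negative case includes all polytopes of dimension at least three. It also includes every product of two or more convex bodies of total dimension at least three, which is the usual form of the strategy set of a game.

**Remark 4.2.** If the inequality in (c2) holds for $x,y\in C$ and all $z\in\mathbb R^d$, then $\hat\chi_n$ is bounded away from zero and the floor is eventually inactive. The three test problems in [15] satisfy the inequality for all $z$ in their ambient spaces. Our counterexamples do not affect those experiments, nor the variant with both subproblems on $C$ in [15, Corollary 3.4].

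## 5. An explicit illustration

The floor in (4.1) cannot be omitted, even for continuous monotone problems in the plane.

**Example 5.1.** Let $C=[0,2]^2$, and define on $\mathbb R^2\times\mathbb R^2$

$$f(x,z)=x_1(z_1-x_1)-x_2+\max\Big\{z_2,\ \tfrac12(z_1-x_1)^2-\sqrt{|x_2|}-z_2\Big\}.$$

*This bi-function is continuous, admissible and monotone on $C$, and $S=\{(0,0)\}$. Fix any parameters in (1.1) and start at $u_1=v_0=(1,0)$. For all sufficiently small $\lambda>0$, Algorithm 1 with rule (1.1), applied to $\lambda f$, has $\sum\chi_n<\infty$ and converges to a point that is not a solution.*

*Proof.* Put $g(x,z)=x_1(z_1-x_1)+z_2-x_2$. On $C\times C$,

$$0\le f-g\le\tfrac12(z_1-x_1)^2,\qquad g(x,z)+g(z,x)=-(z_1-x_1)^2.$$

This gives monotonicity, and (c2) with $c_1=c_2=\frac32$. The other conditions are clear. Also $f(x,0)\le-\frac12x_1^2-x_2$, so $S=\{0\}$.

By Remark 3.1 we may work with $f$ and assume that $\varepsilon=\chi_1+\sum\varphi_n$ is small. Write $u_n=(a_n,p_n)$ and $v_n=(b_n,q_n)$. Below, $o(\cdot)$ refers to $\varepsilon\to0$, uniformly in $n$. We show by induction that, for odd $n$,

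$$q_{n-1}=0,\qquad |b_{n-1}-1|\le\sqrt\varepsilon,\qquad \|u_n-v_{n-1}\|\le\sqrt\varepsilon\,\chi_n.\tag{5.1}$$

Subgradients of $f(x,\cdot)$ have the form $(x_1+\theta(z_1-x_1),\,1-2\theta)$ with $\theta\in[0,1]$. As in (3.17), the second coordinate of a minimizer is the projection of

$$\tfrac14(z_1-x_1)^2-\tfrac12\sqrt{x_2}$$

onto $[p_n-\chi_n,p_n+\chi_n]$, followed by the positive part if $z_2\ge0$ is imposed.

*The odd step.* Under (5.1), $b_n-b_{n-1}=-\chi_n+o(\chi_n)$ and $q_n=\frac14(b_n-b_{n-1})^2>0$. Thus $H_n=\mathbb R^2$, and

$$a_{n+1}-b_n=o(\chi_n),\qquad p_{n+1}=-\tfrac14\chi_n+o(\chi_n).$$

Up to $o(\chi_n)$, the three values of $f$ in $\Delta_n$ are $-\frac34\chi_n$, $-\chi_n$ and $-\frac14\chi_n$. Hence $\Delta_n=\frac12\chi_n+o(\chi_n)$, and

$$\chi_{n+1}=\big(\tfrac{17}{16}+o(1)\big)\mu\chi_n\le\tfrac12\chi_n.$$

*The even step.* Now $q_{n+1}=0$, and only the first branch of $f(v_n,\cdot)$ is active at $v_{n+1}$. Hence $\omega_{n+1}=(b_n,1)$ and $H_{n+1}=\{z_2\ge0\}$. Subtracting the first coordinates of the two optimality conditions, and using $p_{n+1}<0$, we obtain

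$$|a_{n+2}-b_{n+1}|\le\chi_{n+1}|b_{n+1}-b_n|=O(\varepsilon\chi_{n+1}),\qquad 0\le p_{n+2}\le\tfrac14(a_{n+2}-b_{n+1})^2.$$

So $u_{n+2}\in C$. By (c2), the quotient in (1.1), if present, is at least $\mu/3>\varepsilon$. Therefore $\chi_{n+2}=\chi_{n+1}+\varphi_{n+1}$. This restores the first and third conditions in (5.1).

For odd $n$ we have shown $\chi_{n+1}\le\frac12\chi_n$ and $\chi_{n+2}\le\frac12\chi_n+\varphi_{n+1}$. The steps taken so far therefore sum to at most $3\varepsilon$. The total movement is $O(\varepsilon)$, which restores the second condition and completes the induction.

Thus $\sum\chi_n\le3\varepsilon$, and $u_n$ converges to a point within $O(\varepsilon)$ of $(1,0)$. □

Since $(1,0)\in\partial_2f(v_0,v_0)$, the initialization in [15] produces this run from $u_0=(1+\lambda\chi_0,0)\in C$.

## 6. Conclusions

When the Lipschitz-type condition holds only on the feasible set, the validity of the half-space step depends on the geometry of that set. For admissible bi-functions on a convex body, a step sequence with summable increases can solve every problem exactly when the boundary contains no triangle. In that case a floor of order $n^{-1/2}$ repairs the non-monotonic rule.

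Some cases remain open. Theorem 3.3 is finite-dimensional, gives no rate, and does not assert convergence to a single point when there are several solutions. The bi-function in Theorem 3.4 is upper semicontinuous, as (c3) requires, but it is not continuous. That theorem also says nothing about step sequences of infinite budget.
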